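\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newcommand{\Normal}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\deq}{\overset{d}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On unbiased spectral measures of random Jacobi matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a random Jacobi matrix of size $n$ unbiased if the conditional mean of its spectral measure, given the eigenvalues, is their empirical distribution. The matrix models of Gaussian, Wishart and MANOVA beta ensembles are unbiased, and we prove converses. For $n \ge 3$, an unbiased matrix with independent entries and a non-constant diagonal entry is the Gaussian model, up to shift and scale. For $n \ge 2$, a non-constant positive definite unbiased matrix with independent Cholesky entries is the Wishart model, up to scale. For $n\ge2$, an unbiased matrix with spectrum in $(0,1)$ and independent canonical moments, the first of them non-constant, is the MANOVA model. Matrices with independent entries and deterministic diagonal are also classified when $n \ge 4$. No densities or moments are assumed.
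\end{abstract}

\section{Introduction}
Gaussian, Wishart and MANOVA beta ensembles all have tridiagonal matrix models built from independent random variables. The simplest is the model of Dumitriu and Edelman \cite{DE}, the Jacobi matrix with independent entries
\[
	H_{n,\beta} = \begin{pmatrix}
		a_1 &b_1\\
		b_1 &a_2 &b_2\\
		&\ddots &\ddots &\ddots\\
		& &b_{n-1} &a_n
	\end{pmatrix},
	\qquad a_k \sim \Normal(0,2), \quad b_k \sim \chi_{(n-k)\beta}.
\]
For every $\beta>0$, its eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta \prod_i e^{-\lambda_i^2/4}$. The case $\beta=1$ goes back to Trotter \cite{Trotter}, who tridiagonalized the Gaussian orthogonal ensemble (GOE).

In the other two models, independence appears after a change of coordinates. By a Jacobi matrix we mean any matrix $J$ of the above shape with $a_k\in\R$ and $b_k>0$. If $J$ is positive definite, there are unique $\zeta_1,\dots,\zeta_{2n-1}>0$ with
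\begin{equation}\label{zeta}
	a_k = \zeta_{2k-2}+\zeta_{2k-1}, \qquad b_k^2 = \zeta_{2k-1}\zeta_{2k} \qquad (\zeta_0=0).
\end{equation}
Their square roots are the \emph{Cholesky entries}, that is, the entries of the lower bidiagonal matrix $B$ in $J=BB^t$. The spectrum lies in $(0,1)$ exactly when
\begin{equation}\label{canonical}
	\zeta_k = (1-p_{k-1})p_k \qquad (p_0=0)
\end{equation}
for some $p_1,\dots,p_{2n-1}\in(0,1)$, the \emph{canonical moments} \cite{DS}. The Wishart model $L_{m,n,\beta}$ of \cite{DE} has independent gamma distributed $\zeta_k$. The MANOVA model $J_{n,\beta}(a,b)$ of Killip and Nenciu \cite{KN} has independent beta distributed $p_k$. Their parameters are recalled in Sections~\ref{sec:W} and~\ref{sec:M}.

The three models share a second property. Let $\lambda=(\lambda_1<\dots<\lambda_n)$ be the eigenvalues of $J$, and let $w_j$ be the squared first component of the $j$th unit eigenvector. The spectral measure and the empirical distribution are
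\[
	\mu = \sum_{j=1}^n w_j\delta_{\lambda_j}, \qquad L = \frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
In each model, the vector $w$ is independent of $\lambda$ and has a symmetric Dirichlet distribution \cite{DE,KN}. Duy \cite{Duy} used the two properties together. Independence of the coordinates gives a central limit theorem for the moments of $\mu$, by an argument which applies to many random Jacobi matrices. Independence of the weights relates $\mu$ to $L$, which identifies the limit variance and allows non-polynomial test functions.

This raises the question of which other random Jacobi matrices have both properties. We answer it with the second property replaced by a much weaker one. Call a random Jacobi matrix \emph{unbiased} if
\begin{equation}\label{unbiased}
	\E[\mu\mid\lambda]=L, \quad\text{that is,}\quad \E[w_j\mid\lambda]=\frac1n \text{ almost surely for } j=1,\dots,n.
\end{equation}
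This is the conditional form of the identity $\E[\mu]=\E[L]$ used in \cite{Duy}. It holds whenever the weights are independent of the eigenvalues and have equal means. In particular, it holds if they are independent when the pairs $(\lambda_j,w_j)$ are listed in a uniformly random order. Below, `constant' means almost surely constant, and $\deq$ denotes equality in distribution.

\begin{theorem}\label{thm:main}
Let $J$ be a random Jacobi matrix of size $n$.
\begin{itemize}
\item[\rm(i)] Let $n\ge3$. Assume that the entries $a_k,b_k$ are independent and that some $a_k$ is non-constant. Then $J$ is unbiased if and only if $J\deq cH_{n,\beta}+d$ for some $\beta>0$, $c>0$ and $d\in\R$.
\item[\rm(ii)] Let $n\ge2$. Assume that $J$ is positive definite and that its Cholesky entries are independent and not all constant. Then $J$ is unbiased if and only if $J\deq cL_{m,n,\beta}$ for some $\beta>0$, $m>n-1$ and $c>0$.
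\item[\rm(iii)] Let $n\ge2$. Assume that $J$ has spectrum in $(0,1)$, that its canonical moments are independent and that $p_1$ is non-constant. Then $J$ is unbiased if and only if $J\deq J_{n,\beta}(a,b)$ for some $\beta>0$ and $a,b>-1$.
\end{itemize}
\end{theorem}

Condition \eqref{unbiased} involves only the first moments of the weights, at one fixed size. In the three settings of the theorem it nevertheless forces the weights to be Dirichlet and independent of the eigenvalues, and it forces the eigenvalues to form a log-gas. Theorem~\ref{thm:zero} treats the case which (i) leaves out, that of a constant diagonal, for $n\ge4$. The non-constant solutions there are the chiral form of the Wishart model and the anti-symmetric Gaussian beta ensemble of Dumitriu and Forrester \cite{DF}.

Earlier work on these models goes in the direction from the distributions to independence. Unified derivations of the three models were given by Dette and Nagel \cite{DN} and by Gautier, Bardenet and Valko \cite{GBV}. Krishnapur, Rider and Vir\'ag \cite{KRV} showed that a beta ensemble with potential $V$, with independent Dirichlet weights of parameter $\beta/2$, corresponds to the density $e^{-\tr V(J)}\prod_k b_k^{\beta(n-k)-1}$. Inside that class, our question reduces to asking when $\tr V(J)$ splits into functions of single coordinates. Here the form of the eigenvalue distribution and that of the weights are both conclusions, and we know of no earlier converse of this kind.

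Theorem~\ref{thm:main} is closest in spirit to the characterization of the GOE by independence and invariance \cite{PR}, and to the characterizations of normal, gamma and beta distributions by regression \cite{KLR,LL,SW}. See \cite{BW} for a related result on $2\times2$ beta matrices. As in the theorem of Kagan, Linnik and Rao \cite{KLR}, the normal distribution is singled out only from $n=3$ on.

One reason to work with \eqref{unbiased} is that it follows from permutation symmetry alone, whereas independence of the weights does not. This gives a converse to Trotter's theorem.

\begin{corollary}\label{cor:Wigner}
Let $W$ be a real symmetric random matrix of size $n\ge3$ with independent entries on and above the diagonal. Assume that the diagonal entries are identically distributed and non-constant, that the off-diagonal entries are identically distributed, and that $e_1$ is almost surely a cyclic vector. If the Jacobi matrix obtained by tridiagonalizing $W$ from $e_1$ has independent entries, then $W$ is a GOE matrix, up to scale and the addition of a multiple of the identity.
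\end{corollary}

The proofs study the deterministic matrix $\bar J$ whose coordinates are the means of those of $J$. If $J$ is unbiased, then $\bar J$ has equal weights. For a polynomial $f$ of low degree, covariances with $\tr f(J)$ define a variation of $\bar J$, and we show that it fixes the weights and moves the eigenvalues along a polynomial vector field. Such variations are explicit, so we obtain recursions for the means and variances of the coordinates. The recursions persist when the law of $J$ is tilted by suitable functions of the eigenvalues, and this leads to the distributions.

Section~\ref{sec:general} develops this argument for general Jacobi matrices. Sections~\ref{sec:G}, \ref{sec:W} and~\ref{sec:M} prove the three parts of Theorem~\ref{thm:main}. Section~\ref{sec:full} applies it to full matrices.

\section{Unbiased spectral measures of random Jacobi matrices}\label{sec:general}
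We first collect some facts on a deterministic Jacobi matrix $J$ of size $n\ge2$. Put $x_k=b_k^2$ and $x_0=x_n=0$. The map $(a,x)\mapsto(\lambda,w)$ is a diffeomorphism onto the product of $\{\lambda_1<\dots<\lambda_n\}$ and the open simplex \cite[Section~4]{GBV}. We regard a tangent vector $D$ at $J$ as a directional derivative. It is determined by the numbers $D\lambda_j$ and $Dw_j$.

Let $P(z)=\det(z-J)$, and let $Q(z)$ be the same determinant with the first row and column removed. Since $Q/P=\sum_j w_j/(z-\lambda_j)$, we have
\begin{equation}\label{PQ}
	\frac{nQ(z)-P'(z)}{P(z)}=\sum_{j=1}^n\frac{nw_j-1}{z-\lambda_j}.
\end{equation}
Both $P$ and $Q$ are multi-affine in $(a,x)$, that is, affine in each variable separately. None of their monomials contains $x_k$ together with $a_k$, $a_{k+1}$ or $x_{k+1}$.

Let $J_k$ be the upper left $k\times k$ corner of $J$, and let $\pi_k(z)=\det(z-J_k)$, $\pi_0=1$. These polynomials are orthogonal for $\mu$, with $\langle\mu,\pi_k^2\rangle=h_k:=x_1\cdots x_k$. The $k$th component of the $j$th unit eigenvector is $(w_j/h_{k-1})^{1/2}\pi_{k-1}(\lambda_j)$. First order perturbation theory therefore gives
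\begin{equation}\label{perturbation}
	\frac{\partial\lambda_j}{\partial a_k}=w_j\frac{\pi_{k-1}(\lambda_j)^2}{h_{k-1}},\qquad
	\frac{\partial\lambda_j}{\partial x_k}=w_j\frac{\pi_{k-1}(\lambda_j)\pi_k(\lambda_j)}{h_k}.
\end{equation}

For a polynomial $g$, define the tangent vector $\LL_g$ by
\[
	\LL_g\lambda_j=g(\lambda_j),\qquad \LL_gw_j=0\qquad(j=1,\dots,n).
\]
Such vector fields are known as master symmetries of the Toda lattice, see \cite{Damianou}. We derive the few formulas which we need.

\begin{lemma}\label{lem:L}
We have $\LL_1a_k=1$, $\LL_1x_k=0$, $\LL_za_k=a_k$, $\LL_zx_k=2x_k$, and
\begin{align*}
	\LL_{z^2}a_k&=a_k^2+(2k-1)x_k-(2k-5)x_{k-1},\\
	\LL_{z^2}x_k&=2x_k\big(ka_{k+1}-(k-2)a_k\big).
\end{align*}
At a matrix with zero diagonal,
\[
	\LL_{z^3}x_k=2x_k\big(kx_{k+1}+x_k-(k-3)x_{k-1}\big).
\]
\end{lemma}
\begin{proof}
The vectors $\LL_1$ and $\LL_z$ generate shifts and dilations of $J$, which gives the first four formulas. In general, $\LL_g\pi_k=-(\LL_g\tr J_k)z^{k-1}+\cdots$ has degree less than $k$. Applying $\LL_g$ to $\langle\mu,\pi_k^2\rangle=h_k$ and to $\langle\mu,\pi_k\pi_{k-1}\rangle=0$, we get
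\[
	\LL_gh_k=2\langle\mu,g\pi_k'\pi_k\rangle,\qquad
	h_{k-1}\LL_g\tr J_k=\langle\mu,g(\pi_k\pi_{k-1})'\rangle.
\]
The expansion $\pi_k'/\pi_k=\sum_{i\ge0}z^{-i-1}\tr J_k^i$ at infinity shows that
\begin{align*}
	z^2\pi_k'&=(kz+\tr J_k)\pi_k+z^{k-1}\tr J_k^2+O(z^{k-2}),\\
	z^3\pi_k'&=(kz^2+z\tr J_k+\tr J_k^2)\pi_k+O(z^{k-1}).
\end{align*}
By orthogonality and the three-term recurrence,
\begin{align*}
	\LL_{z^2}\log h_k&=2(ka_{k+1}+\tr J_k) &&(k<n),\\
	\LL_{z^2}\tr J_k&=(2k-1)x_k+\tr J_k^2 &&(k\le n).
\end{align*}
For a zero diagonal and $k<n$ we obtain in the same way $\LL_{z^3}\log h_k=2k(x_k+x_{k+1})+2\tr J_k^2$. Now take differences in $k$, using $\tr J_k^2-\tr J_{k-1}^2=a_k^2+2x_{k-1}$.
\end{proof}

We turn to random matrices. If $J$ is unbiased, then so is $cJ+d$ for $c>0$. It also remains unbiased after its law is \emph{tilted} by a positive integrable function $F(\lambda)$, that is, multiplied by $F/\E[F]$. Indeed, tilting does not change the conditional law of $w$ given $\lambda$.

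Suppose that $J$ is unbiased and that its entries have all moments. For every polynomial $f$ and every symmetric polynomial $F$ of the eigenvalues, \eqref{unbiased} and \eqref{PQ} give
\begin{equation}\label{orthogonality}
	\E\big[\big(nf(J)(1,1)-\tr f(J)\big)F\big]=0,\qquad \E\big[\big(nQ(z)-P'(z)\big)F\big]=0.
\end{equation}

Let $y=(y_1,\dots,y_{2n-1})$ stand either for $(a_1,x_1,a_2,\dots,a_n)$ or for the canonical moments. The polynomials $P$ and $Q$ are multi-affine in $y$ in both cases (see Section~\ref{sec:M} for the second). Assume that the $y_l$ are independent and have all moments. Write $\bar y=\E[y]$, and let $\bar J$ be the Jacobi matrix with coordinates $\bar y$. Expanding a multi-affine polynomial $G$ around $\bar y$, we find $\E[G]=G(\bar y)$ and, for any polynomial $F$ in $y$,
\begin{equation}\label{cov}
	\Cov(F,G)=\sum_{S\ne\emptyset}\E\Big[F\prod_{l\in S}(y_l-\bar y_l)\Big]\,\partial_SG(\bar y),\qquad \partial_S=\prod_{l\in S}\frac{\partial}{\partial y_l}.
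\end{equation}
A set $S$ contributes only if all of its variables occur in a single monomial of $F$. The identity $\E[P]=P(\bar y)$ was used in \cite{DE} to compute mean characteristic polynomials.

\begin{lemma}\label{lem:key}
In this setting, let $J$ be unbiased.
\begin{itemize}
\item[\rm(i)] All weights of $\bar J$ equal $1/n$.
\item[\rm(ii)] Let $f$ be a polynomial, and let $D,\tilde D$ be tangent vectors at $\bar J$ such that
\begin{gather*}
	DP=\Cov(\tr f(J),P),\qquad DQ=\Cov(\tr f(J),Q),\\
	\tilde DP=\Cov(f(J)(1,1),P).
\end{gather*}
Then $Dw_j=0$ and $D\lambda_j=n\tilde D\lambda_j$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $R=nQ-P'$. The second identity in \eqref{orthogonality}, with $F=1$ and $F=\tr f(J)$, says that $R$ vanishes at $\bar J$ and that $DR=0$, identically in $z$. By \eqref{PQ}, $nw_j-1=R(\lambda_j)/P'(\lambda_j)$. This proves (i) and $Dw_j=0$. The first identity in \eqref{orthogonality}, with $F=1$ and $F=P(z)$, gives $DP=n\tilde DP$. Since $D\lambda_j=-(DP)(\lambda_j)/P'(\lambda_j)$, and likewise for $\tilde D$, the last claim follows.
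\end{proof}

For independent entries, the lemma takes the following form.

\begin{theorem}\label{thm:general}
Let $J$ be unbiased, with independent entries having all moments. Let $d\in\{1,2,3\}$, or let $d=4$ and assume that the diagonal is zero. Then there is a polynomial $g$ of degree less than $d$ such that, for all $k$,
\[
	\Cov(\tr J^d,a_k)=(\LL_ga_k)(\bar J),\qquad \Cov(\tr J^d,x_k)=(\LL_gx_k)(\bar J).
\]
For $d=3$, the coefficient of $z^2$ in $g$ is $\Var[a_2]$. For $d=4$, we have $g(z)=(\Var[x_2]/\bar x_2)z^3+cz$ for some $c$.
\end{theorem}
\begin{proof}
We have $\tr J=\sum a_k$, $\tr J^2=\sum a_k^2+2\sum x_k$ and
\[
	\tr J^3=\sum a_k^3+3\sum x_k(a_k+a_{k+1}).
\]
The corresponding $(1,1)$ entries are $a_1$, $a_1^2+x_1$ and $a_1^3+x_1(2a_1+a_2)$. For a zero diagonal,
\[
	\tr J^4=2\sum x_k^2+4\sum x_kx_{k+1},\qquad J^4(1,1)=x_1^2+x_1x_2.
\]
Two variables which share a monomial in this list never share a monomial of $P$ or $Q$. Hence only singletons contribute to \eqref{cov}, and Lemma~\ref{lem:key} applies to
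\[
	D=\sum_l\Cov(\tr J^d,y_l)\frac{\partial}{\partial y_l},\qquad
	\tilde D=\sum_{l\le d}\Cov(J^d(1,1),y_l)\frac{\partial}{\partial y_l}.
\]
At $\bar J$ we have $nw_j=1$. By \eqref{perturbation}, $n\,\partial\lambda_j/\partial y_l$ is then the value at $\lambda_j$ of a polynomial of degree $l-1$ which does not depend on $j$. Thus $D=\LL_g$ with $\deg g<d$.

For $d=3$, the coefficient of $z^2$ is $\Cov(J^3(1,1),a_2)/\bar x_1=\Var[a_2]$. For $d=4$, the polynomial $g$ is a combination of $\pi_0\pi_1=z$ and $\pi_1\pi_2=z^3-\bar x_1z$. The latter has coefficient $\Cov(J^4(1,1),x_2)/(\bar x_1\bar x_2)=\Var[x_2]/\bar x_2$.
\end{proof}

\section{Independent entries and Gaussian beta ensembles}\label{sec:G}
Let $J$ be a non-constant unbiased Jacobi matrix with independent entries. For $s\in\R$ and $t>0$, let $\Prob_{s,t}$ be its law tilted by the bounded function $\exp(s\tr J-t\tr J^2)$. Under $\Prob_{s,t}$ the matrix is unbiased and its entries are independent with all moments. The law of $a_k$ is tilted by $e^{sa-ta^2}$ and that of $x_k$ by $e^{-2tx}$. Passing to transforms in this way is the usual first step in regression problems, see \cite{LL}.

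Unless stated otherwise, means and variances now refer to $\Prob_{s,t}$. Put
\[
	m_k(s,t)=\E[a_k],\qquad\sigma^2(s,t)=\Var[a_1],\qquad\kappa_k(t)=\E[x_k],
\]
with $\kappa_0=\kappa_n=0$.

We shall twice use the following observation. If $\sigma^2$ is positive and does not depend on $s$, then the cumulant generating function of $a_1$ under $\Prob_{0,t}$ is quadratic. Undoing the tilt, the original law of $a_1$ has a density which is the exponential of a polynomial of degree at most two. So it is normal, with some variance $\sigma_0^2>0$, and
\begin{equation}\label{sigma}
	\sigma^2=\frac{\sigma_0^2}{1+2t\sigma_0^2}.
\end{equation}

\begin{lemma}\label{lem:iid}
\begin{itemize}
\item[\rm(i)] There are functions $\rho(t)$ and $\rho_3(t)$ such that each $x_k$ has variance $\rho\kappa_k$ and third cumulant $\rho_3\kappa_k$. They satisfy
\begin{equation}\label{ode}
	\kappa_k'=-2\rho\kappa_k,\qquad\rho'=2\rho^2-2\rho_3.
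\end{equation}
\item[\rm(ii)] The diagonal entries are identically distributed.
\end{itemize}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:general} with $d=1$ gives $\Var[a_k]=\sigma^2$ for all $k$. With $d=2$ and $g(z)=c+\rho z$, it gives
\begin{equation}\label{d2}
	\Cov(a_k^2,a_k)=c+\rho m_k,\qquad\Var[x_k]=\rho\kappa_k.
\end{equation}
The second equation shows that $\rho$ depends only on $t$. The derivative in $t$ of a cumulant of $x_k$ is $-2$ times the next cumulant, and (i) follows.

Fix $k$ and put $\Delta=m_k-m_1$. Then $\partial_s\Delta=\Var[a_k]-\Var[a_1]=0$, and $\partial_t\Delta=-\rho\Delta$ by \eqref{d2}. So $\Delta$ vanishes either everywhere or nowhere. In the first case, $a_k$ and $a_1$ have the same moment generating function under $\Prob_{0,t}$, hence the same law. We rule out the second case.

If $\sigma=0$, then $\Delta$ does not depend on $t$. Hence $\rho=0$ and $J$ is constant, contrary to assumption. If $\sigma>0$, we use $\Cov(a_k^2,a_k)=\partial_s\sigma^2+2\sigma^2m_k$. Together with \eqref{d2} it gives $(2\sigma^2-\rho)\Delta=0$. Thus $2\sigma^2=\rho(t)$, and \eqref{sigma} holds. By \eqref{ode}, $\kappa_1$ is a multiple of $(1+2t\sigma_0^2)^{-2}$, which is integrable at infinity. But $-2\kappa_1$ is the derivative of $\log\E[e^{-2tx_1}]$, computed under the original law. This function tends to $-\infty$ because $x_1>0$, a contradiction.
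\end{proof}

Put $\epsilon_i=n\mathbf 1_{\{i=1\}}-1$, $\eta_k=n\mathbf 1_{\{k=1\}}-2$ and $\omega_i=x_{i-1}+x_i$, and let
\[
	X=\sum_{k=1}^{n-1}\eta_kx_k=\sum_{i=1}^n\epsilon_i\omega_i.
\]
Then $nJ^2(1,1)-\tr J^2=X+\sum\epsilon_ia_i^2$. Since $\sum\epsilon_i=0$, Lemma~\ref{lem:iid} and \eqref{orthogonality} give
\begin{equation}\label{X}
	\E[X]=\sum_k\eta_k\kappa_k=0,\qquad\E\Big[X\sum_i\omega_i\Big]=2\rho\sum_k\eta_k\kappa_k=0.
\end{equation}

In the next two lemmas, assume that $n\ge3$ and that some diagonal entry is non-constant, so $\sigma>0$. In their proofs we fix $(s,t)$ and shift $J$ so that the diagonal has mean zero. This does not affect $\sigma$, $\rho$ or $\kappa_k$.

\begin{lemma}\label{lem:linear}
There is $\kappa(t)>0$ such that $\kappa_k=(n-k)\kappa$ for $1\le k\le n$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:general} with $d=3$ and Lemma~\ref{lem:L} give, for $1\le k\le n$,
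\[
	\E[a_1^4]+3\sigma^2(\kappa_{k-1}+\kappa_k)=g(0)+\sigma^2\big((2k-1)\kappa_k-(2k-5)\kappa_{k-1}\big).
\]
So $(k-2)\kappa_k-(k-1)\kappa_{k-1}$ does not depend on $k$. Its value at $k=1$ is $-\kappa_1$, whence
\[
	(k-2)(\kappa_k-\kappa_1)=(k-1)(\kappa_{k-1}-\kappa_1).
\]
Thus $\kappa_1,\dots,\kappa_n$ is an arithmetic progression, and its last term is zero.
\end{proof}

\begin{lemma}\label{lem:rho}
For all $s$ and $t$, we have $\sigma^2(s,t)=\rho(t)$.
\end{lemma}
\begin{proof}
Let $Y=\sum_{i\ne j}\epsilon_ia_ia_j$. Then
\[
	X-Y=\big(nJ^2(1,1)-\tr J^2\big)-\big(nJ(1,1)-\tr J\big)\tr J.
\]
Write $\tr J^3=A+3B$ with $A=\sum a_i^3$ and $B=\sum a_i\omega_i$. By \eqref{orthogonality},
\begin{equation}\label{test}
	\E[(X-Y)(A+3B)^2]=0.
\end{equation}

Four of the six terms vanish. By \eqref{X}, $\E[XA^2]=0$ and $\E[XAB]=\E[a_1^4]\,\E[X\sum\omega_i]=0$. By exchangeability of the diagonal, $\E[YA^2]=0$. For $i\ne j$, the mean of $a_ia_ja_ka_l^3$ is zero unless $\{k,l\}=\{i,j\}$. With $\bar\omega_i=\E[\omega_i]$, this gives
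\[
	\E[YAB]=\sigma^2\E[a_1^4]\sum_{i\ne j}\epsilon_i(\bar\omega_i+\bar\omega_j)=(n-2)\sigma^2\E[a_1^4]\,\E[X]=0.
\]

For the other two terms, let $M=n(n-1)(n-2)\kappa^2/3>0$. By Lemma~\ref{lem:linear}, $\bar\omega_1=(n-1)\kappa$ and $\bar\omega_i=(2n-2i+1)\kappa$ for $i\ge2$. Therefore
\[
	\sum_i\bar\omega_i^2=n\kappa_1^2+M,\qquad\sum_i\epsilon_i\bar\omega_i^2=-M,\qquad n\kappa_1\kappa_2=3M.
\]
Using \eqref{X} and $\Var[\omega_i]=\rho\bar\omega_i$, we obtain
\[
	\E[YB^2]=2\sigma^4\sum_{i\ne j}\epsilon_i\E[\omega_i\omega_j]=-2\sigma^4\sum_i\epsilon_i\E[\omega_i^2]=2\sigma^4M.
\]
Finally, $\Cov(x_k,\sum\omega_i^2)=2\rho_3\kappa_k+2\rho\kappa_k(\bar\omega_k+\bar\omega_{k+1})$, so that
\begin{align*}
	\E[XB^2]&=\sigma^2\E\Big[X\sum_i\omega_i^2\Big]
	=2\sigma^2\rho\sum_k\eta_k\kappa_k(\bar\omega_k+\bar\omega_{k+1})\\
	&=2\sigma^2\rho\Big(n\kappa_1(2\kappa_1+\kappa_2)-2\sum_i\bar\omega_i^2\Big)=2\sigma^2\rho M.
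\end{align*}
Hence \eqref{test} reads $18M\sigma^2(\rho-\sigma^2)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}(i)}]
The matrix $cH_{n,\beta}+d$ is unbiased by \cite{DE}. Conversely, let $J$ be unbiased. By Lemma~\ref{lem:rho}, $\sigma^2$ does not depend on $s$. So under the original law all $a_k$ have the same distribution $\Normal(d,\sigma_0^2)$, and $\rho=\sigma^2$ is given by \eqref{sigma}. Solving \eqref{ode}, we find $\kappa(t)=\frac\beta2\sigma_0^2/(1+2t\sigma_0^2)$ for some $\beta>0$. Under the original law, therefore,
\[
	\E[e^{-2tx_k}]=(1+2t\sigma_0^2)^{-(n-k)\beta/2}.
\]
This means that $J\deq(\sigma_0/\sqrt2)H_{n,\beta}+d$.
\end{proof}

\begin{remark}
The statement fails for $n=2$. If $a_1$ and $a_2$ have the same law, then exchanging them preserves the law of $J$ and the eigenvalues, and it exchanges $w_1$ and $w_2$. So $J$ is unbiased, whatever the laws of $a_1$ and $b_1$.
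\end{remark}

\section{Independent Cholesky entries and Wishart beta ensembles}\label{sec:W}
Let $\Gamma(\alpha)$ denote the gamma distribution with shape $\alpha$ and scale $1$. For $\beta>0$ and real $m>n-1$, the Wishart model $L_{m,n,\beta}$ of \cite{DE} is, up to normalization, the matrix \eqref{zeta} with independent
\[
	\zeta_{2i-1}\sim\Gamma\big((m-i+1)\beta/2\big),\qquad\zeta_{2i}\sim\Gamma\big((n-i)\beta/2\big).
\]

For any positive definite Jacobi matrix $J$, let $\hat J$ be the Jacobi matrix of size $2n$ with zero diagonal and off-diagonal entries $\sqrt{\zeta_1},\dots,\sqrt{\zeta_{2n-1}}$. We call it the chiral form of $J$. The restriction of $\hat J^2$ to the odd coordinates is $J$, and the spectral measure of $\hat J$ is symmetric. That measure thus gives weight $w_j/2$ to each of $\pm\sqrt{\lambda_j}$. Consequently, $J$ is unbiased if and only if $\hat J$ is, and we are led to matrices with constant diagonal.

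Let $\beta>0$. Let $\gamma>-\beta/4$ if $n$ is even, and $\gamma=0$ if $n$ is odd. Define $A_{n,\beta,\gamma}$ to be the Jacobi matrix of size $n$ with zero diagonal and independent
\begin{equation}\label{shapes}
	x_k\sim\Gamma(\alpha_k),\qquad\alpha_k=(n-k)\frac\beta4+\gamma\mathbf 1_{\{n-k\text{ odd}\}}.
\end{equation}
These matrices are unbiased. Indeed, $A_{2n,\beta,\gamma}$ is the chiral form of $L_{m,n,\beta}$, where $\gamma=(m-n)\beta/2+\beta/4$. For odd $n$, the matrix $A_{n,\beta,0}$ is conjugate by a diagonal unitary matrix to $\sqrt{-1}$ times the anti-symmetric model of \cite{DF}. Its eigenvalues are $0$ and $(n-1)/2$ pairs $\pm\lambda$, and the two members of a pair have equal weights. By \cite[Theorem~1.2 and Section~4]{DF}, given the eigenvalues, the total weights of the pairs and the weight of $0$ are Dirichlet with parameters $(\beta/2,\dots,\beta/2,\beta/4)$. So each weight has conditional mean $1/n$.

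\begin{theorem}\label{thm:zero}
Let $J$ be a non-constant Jacobi matrix of size $n\ge4$ with independent entries, whose diagonal entries are all constant. Then $J$ is unbiased if and only if $J\deq cA_{n,\beta,\gamma}+d$ for some $c>0$, $d\in\R$ and some $\beta,\gamma$ as above.
\end{theorem}
\begin{proof}
Only necessity remains. We use the notation of Section~\ref{sec:G}. By Lemma~\ref{lem:iid} the diagonal entries are equal, so we may assume that they are zero. Since $J$ is non-constant, $\rho>0$.

We first find the means. Theorem~\ref{thm:general} with $d=4$ and Lemma~\ref{lem:L} give, after division by $2\kappa_k$,
\[
	\rho_3+2\rho(\kappa_{k-1}+\kappa_k+\kappa_{k+1})=c+\rho\big(k\kappa_{k+1}+\kappa_k-(k-3)\kappa_{k-1}\big)
\]
for $1\le k\le n-1$. So $(k-2)(\kappa_k+\kappa_{k+1})-(k-1)(\kappa_{k-1}+\kappa_k)$ does not depend on $k$. As in Lemma~\ref{lem:linear}, the sums $\kappa_k+\kappa_{k+1}$, $1\le k\le n-1$, form an arithmetic progression. Hence $\kappa_k-\kappa_{k+2}=\kappa_{n-2}>0$ for $1\le k\le n-2$. It follows that
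\[
	\kappa_k=(n-k)\frac{\beta_t}4+\gamma_t\mathbf 1_{\{n-k\text{ odd}\}}
\]
with $\beta_t>0$ and $\gamma_t>-\beta_t/4$. If $n$ is odd, then $\sum\eta_k\kappa_k=-(n-1)\gamma_t$, so \eqref{X} forces $\gamma_t=0$. Thus the $\kappa_k$ are the means of the $x_k$ in the unbiased matrix $A_{n,\beta_t,\gamma_t}$.

Next we find $\rho_3$. The coefficient of $z^{n-4}$ in $P$ is $G=\sum_{j+2\le k}x_jx_k$. Let
\[
	G_k=\frac{\partial G}{\partial x_k}=\sum_{j:|j-k|\ge2}x_j,\qquad\bar G_k=\E[G_k],\qquad\ell_k=\eta_k\kappa_k.
\]
Now $X=nJ^2(1,1)-\tr J^2$, so $\E[X]=\E[XG]=\E[XG^2]=0$ by \eqref{orthogonality}. The first two equations say that $\sum\ell_k=\sum\ell_k\bar G_k=0$. Since $G$ is multi-affine,
\begin{gather*}
	\Cov(x_k,G^2)=\kappa_k\big(\rho_3\E[G_k^2]+2\rho\,\E[GG_k]\big),\\
	\E[G_k^2]=\bar G_k^2+\rho\bar G_k,\qquad
	\E[GG_k]=\E[G]\bar G_k+\rho\sum_{j:|j-k|\ge2}\kappa_j\bar G_j.
\end{gather*}
The third equation therefore reads $\rho_3C_1+2\rho^2C_2=0$, where
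\[
	C_1=\sum_k\ell_k\bar G_k^2,\qquad C_2=\sum_{|j-k|\ge2}\ell_k\kappa_j\bar G_j
\]
depend only on the means. As $n\ge4$, we have $\bar G_1-\bar G_2=\kappa_3>0$, and so
\[
	C_1=\sum_k\ell_k(\bar G_k-\bar G_1)^2=-2\sum_k\kappa_k(\bar G_k-\bar G_1)^2<0.
\]
The same computation applies to $A_{n,\beta_t,\gamma_t}$, which has the same means, with $1$ and $2$ in place of $\rho$ and $\rho_3$. Hence $C_2=-C_1$, and we conclude that $\rho_3=2\rho^2$.

By \eqref{ode}, $\rho'=-2\rho^2$. Thus $\rho=1/(2t+c_0)$ and $\kappa_k=\alpha_k\rho$, where the constants $\alpha_k$ have the form \eqref{shapes}. Under the original law, $\E[e^{-2tx_k}]$ is then a multiple of $(2t+c_0)^{-\alpha_k}$. It tends to $1$ as $t\to0$, so $c_0>0$ and $c_0x_k\sim\Gamma(\alpha_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}(ii)}]
Apply Theorem~\ref{thm:zero} to $\hat J$, which has size $2n\ge4$. The range $\gamma>-\beta/4$ corresponds to $m>n-1$.
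\end{proof}

\begin{remark}
A constant matrix is unbiased exactly when its weights are equal. Together with Theorems~\ref{thm:main}(i) and~\ref{thm:zero}, this lists all unbiased Jacobi matrices with independent entries for $n\ge4$. Theorem~\ref{thm:zero} fails for $n=3$. With a zero diagonal, the eigenvalues are then $0$ and $\pm\sqrt{x_1+x_2}$, and $0$ has weight $x_2/(x_1+x_2)$. So $J$ is unbiased whenever $x_1$ is distributed as the sum of two independent copies of $x_2$.
\end{remark}

\section{Independent canonical moments and MANOVA beta ensembles}\label{sec:M}
Let $N=2n-1$, $p_0=p_{N+1}=0$ and $q_k=1-p_k$. For $\beta>0$ and $a,b>-1$, the MANOVA model $J_{n,\beta}(a,b)$ of \cite{KN} has independent canonical moments $p_k\sim{\rm Beta}(\alpha_k,S_k-\alpha_k)$, where
\begin{equation}\label{KN}
	S_k=(N-k)\frac\beta2+a+b+2,\qquad
	\alpha_k=\begin{cases}(N-k)\beta/4+a+1,&k\text{ odd},\\(N+1-k)\beta/4,&k\text{ even}.\end{cases}
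\end{equation}

Let $J$ be any Jacobi matrix with spectrum in $(0,1)$. The polynomials $P$ and $Q$ of its chiral form are $P(z^2)$ and $zQ(z^2)$. Expanding these determinants gives
\begin{equation}\label{matching}
	P(z)=\sum_Iz^{n-|I|}\prod_{k\in I}(-\zeta_k),\qquad Q(z)=\sum_{I\not\ni1}z^{n-1-|I|}\prod_{k\in I}(-\zeta_k),
\end{equation}
where $I$ runs over the subsets of $\{1,\dots,N\}$ without two consecutive elements. In view of \eqref{canonical}, $P$ and $Q$ are multi-affine in $p$. We also have
\[
	\tr J=\sum_k p_k-\sum_k p_kp_{k+1},\qquad\det J=\prod_{i=1}^nq_{2i-2}p_{2i-1},\qquad\det(1-J)=\prod_{k=1}^Nq_k.
\]
The last formula follows by induction from the three-term recurrence for $\pi_k(1)$.

For random canonical moments, put $\bar p_k=\E[p_k]$ and
\[
	u_k=1-2\bar p_k,\qquad\tau_k=\frac{\Var[p_k]}{\bar p_k(1-\bar p_k)}\in[0,1),\qquad T_k=\sum_{j=1}^{k-1}\tau_j\tau_{j+1},
\]
with $u_{N+1}=1$. The distribution ${\rm Beta}(\alpha,S-\alpha)$ has $\tau=1/(S+1)$.

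\begin{lemma}\label{lem:recursion}
If $J$ is unbiased and its canonical moments are independent, then for $2\le k\le N$,
\begin{equation}\label{E}
	(\tau_k-\tau_1)(u_{k+1}+u_{k-1})=\big((k-1)\tau_1-T_k\big)(u_{k+1}-u_{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_k=p_kq_k\,\partial/\partial p_k$ and $\delta_{N+1}=0$, and let $G$ be $P$ or $Q$. By \eqref{cov},
\[
	\Cov(\tr J,G)=\sum_k\tau_k(1-\bar p_{k-1}-\bar p_{k+1})\delta_kG-\sum_{j<N}\tau_j\tau_{j+1}\delta_j\delta_{j+1}G,
\]
evaluated at $\bar J$. To remove the second order terms we show that
\begin{equation}\label{telescope}
	\delta_{k-1}\delta_kG-\delta_k\delta_{k+1}G=(p_{k+1}-p_{k-1})\delta_kG\qquad(2\le k\le N).
\end{equation}

Let $k<N$. If $(p_{k-1},p_{k+1})=(1,0)$, then $\zeta_k=\zeta_{k+1}=0$. If $(p_{k-1},p_{k+1})=(0,1)$, then $\zeta_{k-1}=\zeta_{k+2}=0$, so \eqref{matching} involves $\zeta_k$ and $\zeta_{k+1}$ only through their sum, which is $1$. In both cases $G$ does not depend on $p_k$. Being multi-affine, $\partial G/\partial p_k$ therefore has the form $Aq_{k-1}q_{k+1}+Bp_{k-1}p_{k+1}$, with $A$ and $B$ free of $p_{k\pm1}$. Both $\delta_{k-1}+p_{k-1}$ and $\delta_{k+1}+p_{k+1}$ map this expression to $Bp_{k-1}p_{k+1}$, which proves \eqref{telescope}. For $k=N$ we have $\partial G/\partial p_N=Aq_{N-1}$, and \eqref{telescope} follows in the same way.

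Summing \eqref{telescope} over $k>j$ expresses $\delta_j\delta_{j+1}G$ by first derivatives. So Lemma~\ref{lem:key} applies with $f(z)=z$ and
\[
	D=\sum_k\big(\tau_k(1-\bar p_{k-1}-\bar p_{k+1})-T_k(\bar p_{k+1}-\bar p_{k-1})\big)\delta_k,\qquad\tilde D=\tau_1\delta_1.
\]
The variable $p_1$ enters $J$ through $a_1=p_1$, $x_1=p_1q_1p_2$ and $a_2=q_1p_2+q_2p_3$. By \eqref{perturbation},
\[
	\delta_1\lambda_j=w_j\big(p_1q_1+(1-2p_1)(\lambda_j-p_1)-(\lambda_j-p_1)^2\big)=w_j\lambda_j(1-\lambda_j).
\]
Hence $D=\tau_1\LL_{z-z^2}$.

It remains to write $\LL_{z-z^2}$ in the coordinates $p$. The vector field
\[
	V=\sum_k\big(1-kp_{k+1}+(k-2)p_{k-1}\big)\delta_k
\]
satisfies $V\zeta_k=\zeta_k\big(1-k\zeta_{k+1}-\zeta_k+(k-3)\zeta_{k-1}\big)$, by \eqref{canonical}. Inserting this into \eqref{zeta} and comparing with Lemma~\ref{lem:L}, we get $V=\LL_z-\LL_{z^2}$. Equating the coefficients of $\delta_k$ in $D=\tau_1V$ gives \eqref{E}.
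\end{proof}

We next need two criteria for a single variable $p\in(0,1)$ to be beta distributed. For $s,t\ge0$, let $m(s,t)$ be its mean and $\tau(s,t)$ its ratio $\Var/(m(1-m))$ after its law is tilted by $p^s(1-p)^t$. Directly from the definitions,
\begin{equation}\label{steps}
	m(s,t+1)=m-m\tau,\qquad m(s+1,t)=m+(1-m)\tau,
\end{equation}
where the right hand sides are taken at $(s,t)$. In particular,
\begin{equation}\label{difference}
	m(s+1,t)-m(s,t+1)=\tau(s,t).
\end{equation}
Call the set of pairs of non-negative integers with $s+t=r$ the \emph{level} $r$. If $p$ is non-constant, then $m$ takes $r+1$ distinct values on level $r$, and $m$ is strictly decreasing in the real variable $t$. Note also that $p$ is beta distributed as soon as one of its tilts is. Part (ii) of the next lemma is in the spirit of Johnson's characterization of P\'olya urns \cite{Zabell}.

\begin{lemma}\label{lem:beta}
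\begin{itemize}
\item[\rm(i)] If $m(0,t)=\alpha/(S+t)$ for all large integers $t$, then $p\sim{\rm Beta}(\alpha,S-\alpha)$.
\item[\rm(ii)] Let $p$ be non-constant. Assume that on each large level $r$ we have $\tau=\phi_r(m)$, where $\phi_r(m)=\gamma_r+\varepsilon_r/(m-\xi_r)$ for real numbers $\gamma_r,\varepsilon_r,\xi_r$. Then $p$ is beta distributed.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The numbers $1-m(0,t)$ are the ratios of consecutive moments of $1-p$. So for a large integer $t_0$, the law tilted by $(1-p)^{t_0}$ has the moments of ${\rm Beta}(\alpha,S-\alpha+t_0)$, and equals it. Now undo the tilt. The resulting density is integrable, so $S>\alpha$.

(ii) Let $A_r(m)=m-m\phi_r(m)$ and $B_r(m)=m+(1-m)\phi_r(m)$. Omitting the index $r$,
\begin{equation}\label{AB}
	A=(1-\gamma)m-\varepsilon-\frac{\varepsilon\xi}{m-\xi},\qquad
	B=(1-\gamma)m+\gamma-\varepsilon+\frac{\varepsilon(1-\xi)}{m-\xi}.
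\end{equation}
These rational functions have degree at most two. They are non-constant, by \eqref{steps} and since the means on level $r+1$ are distinct. Mark the objects of level $r+1$ by a tilde. Both $\tilde B\circ A$ and $\tilde A\circ B$ have degree at most four, and both send $m(s,t)$ to $m(s+1,t+1)$ at the $r+1$ points of level $r$. For large $r$ they are therefore equal. Since $B-A=\phi$, this identity can be written as
\begin{equation}\label{commute}
	(1-\tilde\gamma)\phi-\tilde\gamma=\tilde\varepsilon\left(\frac{1-\tilde\xi}{A-\tilde\xi}+\frac{\tilde\xi}{B-\tilde\xi}\right).
\end{equation}

Suppose that $\varepsilon\ne0$. If $\xi\notin\{0,1\}$, then $A$ and $B$ have a pole at $\xi$, so the right hand side of \eqref{commute} vanishes there. The left hand side either has a pole at $\xi$ or is identically $-1$, a contradiction.

If $\xi=0$, then $A$ has degree one, so $\gamma\ne1$ and $B$ has degree two. Comparing degrees in $\tilde B\circ A=\tilde A\circ B$, we see that $\tilde B$ has degree two and $\tilde A$ has degree one. By \eqref{AB}, this means $\tilde\gamma\ne1$, $\tilde\varepsilon\ne0$ and $\tilde\xi=0$. The right hand side of \eqref{commute} is then $\tilde\varepsilon/A$, which is finite at $m=0$, while the left hand side has a pole there. The case $\xi=1$ reduces to this one on replacing $p$ by $1-p$.

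Thus $\varepsilon_r=0$ for all large $r$, and \eqref{commute} becomes $1/\gamma_{r+1}=1/\gamma_r+1$. So there is $S$ with $\tau(0,t)=1/(S+t+1)$ for all large integers $t$. By \eqref{steps}, $(S+t)m(0,t)$ is eventually constant, and (i) applies.
\end{proof}

Now let $J$ be unbiased, with independent canonical moments and non-constant $p_1$. For $s,t\ge0$, tilt its law by $(\det J)^s\det(1-J)^t$. The canonical moments remain independent. The odd ones are tilted by $p^sq^t$ and the even ones by $q^{s+t}$. Thus \eqref{E} holds for all $(s,t)$, with $\tau_1>0$, and quantities with even index depend only on $s+t$.

\begin{lemma}\label{lem:first-two}
The variables $p_1$ and $p_2$ are beta distributed.
\end{lemma}
\begin{proof}
First we show that $p_2$ is non-constant. If $p_2,\dots,p_k$ are constant, then \eqref{E} reads $ku_{k+1}=(k-2)u_{k-1}$. For $k<N$, this shows that $u_{k+1}$ does not depend on $t$, so $p_{k+1}$ is constant too. Starting from a constant $p_2$, we would arrive at $N=(N-2)u_{N-1}$, which is impossible. So $\tau_2>0$.

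Both $u_1$ and $u_2$ are now strictly monotone in $t$. After a preliminary tilt by $(0,t_0)$, with $t_0$ outside a countable set, we may assume that neither vanishes at any pair of non-negative integers $(s,t)$. We consider only such pairs in the rest of this proof.

For $k=3$, equation \eqref{E} is
\[
	\tau_3\big(u_4+u_2+\tau_2(u_4-u_2)\big)=\tau_1\big(u_4+u_2+(2-\tau_2)(u_4-u_2)\big).
\]
If the left bracket vanished, so would the right one, and we would get $u_2=u_4=0$. Hence $\tau_3=c_r\tau_1$ on level $r$, for a number $c_r\ge0$. By \eqref{difference}, on each level $r\ge1$ we have
\[
	u_3=c_{r-1}u_1+e_r
\]
for a number $e_r$.

For $k=2$, equation \eqref{E} is $\tau_1(u_1+K_ru_3)=u_1+u_3$, where $K_r=2/\tau_2-1>1$. The bracket does not vanish, since otherwise $u_1=u_3=0$. Therefore
\begin{equation}\label{Mobius}
	\tau_1=\frac{(1+c_{r-1})u_1+e_r}{(1+K_rc_{r-1})u_1+K_re_r}.
\end{equation}
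Since $1+K_rc_{r-1}>0$, Lemma~\ref{lem:beta}(ii) applies, and $p_1$ is beta distributed. So $\tau_1=1/(S_1+r+1)$ on level $r$, for some $S_1>0$.

The fractional linear map in \eqref{Mobius} thus takes the same value at two points. Its determinant $(K_r-1)e_r$ must vanish, so $e_r=0$. Then $\tau_1<1$ forces $c_{r-1}>0$. Hence $p_3$ is non-constant, and $\tau_3=c_r\tau_1$ is constant on each level. By Lemma~\ref{lem:beta}(ii) again, $p_3$ is beta distributed and $\tau_3=1/(S_3+r+1)$ for some $S_3>0$. It follows that $c_{r-1}=(S_1+r)/(S_3+r)$. Solving \eqref{Mobius} for $K_r$, we obtain
\[
	\tau_2=\frac1{S_2+r+1},\qquad S_2=\frac{S_1+S_3}2\qquad(r\ge1).
\]
By \eqref{steps}, $(S_2+r)\bar p_2$ does not depend on $r\ge1$, and Lemma~\ref{lem:beta}(i) shows that $p_2$ is beta distributed.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}(iii)}]
The matrix $J_{n,\beta}(a,b)$ is unbiased by \cite{KN}. Conversely, let $J$ be unbiased. By Lemma~\ref{lem:first-two}, $p_j\sim{\rm Beta}(\alpha_j,S_j-\alpha_j)$ for $j=1,2$ under the original law. Put $\theta=S_1-S_2$.

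Let $2\le k\le N$, and assume that $p_j\sim{\rm Beta}(\alpha_j,S_j-\alpha_j)$ with $S_j=S_1-(j-1)\theta$ for all $j\le k$. Under the tilt $(0,t)$, these variables have $\bar p_j=\alpha_j/(S_j+t)$ and $\tau_j=1/(S_j+t+1)$. Hence
\[
	T_k=(k-1)\tau_1\tau_k,\qquad\tau_k-\tau_1=(k-1)\theta\tau_1\tau_k.
\]
Equation \eqref{E} becomes $\theta(u_{k+1}+u_{k-1})=(S_k+t)(u_{k+1}-u_{k-1})$, that is,
\[
	(S_k-\theta+t)\,\bar p_{k+1}=\alpha_{k-1}-\theta.
\]
If $k<N$, Lemma~\ref{lem:beta}(i) shows that $p_{k+1}$ is beta distributed with $S_{k+1}=S_k-\theta$ and $\alpha_{k+1}=\alpha_{k-1}-\theta$. So the induction continues up to $k=N$, where $p_{N+1}=0$ gives $\theta=\alpha_{N-1}>0$. With $\beta=2\theta$, $a=\alpha_N-1$ and $b=S_N-\alpha_N-1$, these relations are \eqref{KN}.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main}(iii) it is not enough that $J$ be non-constant. For $n=2$ and $p_1=p_3=1/2$, both weights equal $1/2$, whatever the law of $p_2$. We do not classify the solutions with constant $p_1$.
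\end{remark}

\section{Application to tridiagonalizations of full matrices}\label{sec:full}
Let $W$ be a Hermitian matrix of size $n$ and $v$ a cyclic unit vector. The Lanczos or Householder algorithm started from $v$ produces the Jacobi matrix $J(W,v)$. It has the same eigenvalues as $W$, and its weights are $w_j=|\langle v,\psi_j\rangle|^2$, where $\psi_j$ are the unit eigenvectors of $W$.

\begin{lemma}\label{lem:full}
Let $W$ be a random Hermitian matrix, and let the unit vector $v$ be almost surely cyclic. Then $J(W,v)$ is unbiased in each of the following cases.
\begin{itemize}
\item[\rm(i)] $v=e_1$, and the law of $W$ is invariant under conjugation by a transitive group of permutation matrices.
\item[\rm(ii)] $v$ is random and independent of $W$, and $\E[vv^*]=I/n$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (i), the law of $(\lambda,|\psi_j(k)|^2)$ does not depend on $k$, and $\sum_k|\psi_j(k)|^2=1$. In case (ii), $\E[w_j\mid W]=\psi_j^*\E[vv^*]\psi_j=1/n$.
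\end{proof}

Case (ii) includes a uniform unit vector and a normalized vector of random signs, with any law of $W$. In either case, if $J(W,v)$ satisfies the assumptions of one part of Theorem~\ref{thm:main}, then the eigenvalues of $W$ form the corresponding classical beta ensemble, up to shift and scale. For Wigner matrices, the whole law of $W$ can be recovered.

\begin{proof}[Proof of Corollary~{\rm\ref{cor:Wigner}}]
By Lemma~\ref{lem:full}(i), $J=J(W,e_1)$ is unbiased, and $a_1=W_{11}$ is non-constant. After shifting and scaling $W$, Theorem~\ref{thm:main}(i) gives $J\deq H_{n,\beta}$. So $W_{11}\sim\Normal(0,2)$ and $x_1=\sum_{j\ge2}W_{1j}^2\sim\chi^2_{(n-1)\beta}$. Taking Laplace transforms, we get $W_{12}^2\sim\chi^2_\beta$.

The variable
\[
	x_1a_2=\sum_{i,j\ge2}W_{1i}W_{1j}W_{ij}
\]
is symmetric, because $a_2$ is centered normal and independent of $x_1$. Suppose that $W_{12}$ has a non-zero odd moment, and let $k$ be the least order of such a moment. In each term of the expansion of $(x_1a_2)^k$, some entry $W_{ij}$ with $i,j\ge2$ occurs an odd number of times. The term has mean zero unless that entry is off the diagonal and occurs $k$ times. Hence
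\[
	\E[(x_1a_2)^k]=\binom{n-1}{2}2^k\,\E[W_{12}^k]^3\ne0,
\]
a contradiction. So all odd moments of $W_{12}$ vanish.

Finally, put $v_i=W_{1i}/\sqrt{x_1}$ for $i\ge2$. These are almost surely non-zero, and $\sum v_i^2=1$. Conditioning on the first row of $W$, we obtain
\[
	2=\E[a_2^2]=2\,\E\Big[\sum_iv_i^4+\beta\sum_{i\ne j}v_i^2v_j^2\Big]=2+2(\beta-1)\sum_{i\ne j}\E[v_i^2v_j^2].
\]
Since $n\ge3$, this gives $\beta=1$. Thus $W_{12}$ has the moments of $\Normal(0,1)$, and $W$ is a GOE matrix.
\end{proof}

\end{document}
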